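# How Many Voters Must a Locally Fair Partition of a Line Leave Out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the locally fair partitioning problem of Agarwal, Ko, Munagala and Taylor, $n$ red and blue voters on a line are divided into districts of size $(1\pm\varepsilon)\sigma$. No interval of such a size may have a majority consisting of more than $\beta\sigma$ voters of one color who lost in their own districts, where $\beta\ge 1/2$. Such a partition need not exist. They asked whether existence is restored by leaving a small fraction $\alpha$ of the voters outside the balanced districts, and proved that it is when all monochromatic runs have length at least $2\sigma$.

We show that general inputs require a constant fraction. All bounds are asymptotic, for large $\sigma$ and $n/\sigma$. For $\varepsilon=0$ the optimal worst-case fraction is $(1-\beta)/(2-\beta)$, which is **one third** under simple majority. For all $\varepsilon<1/5$ and $\beta<1-\varepsilon$ we prove the lower bound $(1-\varepsilon-\hat\beta)/(2-\hat\beta)$, where $\hat\beta=\max\{\beta,(1+\varepsilon)/2\}$. It is tight up to an additive $2\varepsilon$, and exactly tight if $\beta\ge\frac12+50\varepsilon$ or $\beta>\frac56(1+\varepsilon)$. Finally, for $\beta<1-\varepsilon$, the run length $2\sigma$ can be lowered to $(1-\varepsilon)\sigma+2$, but to no smaller multiple of $\sigma$.

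## 1 Introduction

A redistricting plan divides the voters of two parties into districts of about equal population, each of which is won by its majority. Voters on the losing side have a particularly strong objection to the plan if they could form a legal district in which they would win. Agarwal, Ko, Munagala and Taylor [1] call such voters a *deviating group*, and call a plan *locally fair* if it has none. They study voters on a line, with ideal district size $\sigma$ and population tolerance $\varepsilon$, where a deviation needs more than $\beta\sigma$ voters.

For $\beta<1-\varepsilon$, they construct inputs with no locally fair partition. They regard these inputs as artificial and fragile, and propose a relaxation: a fraction $\alpha$ of the voters may be put in undersized districts. If every run of like-minded voters has length at least $2\sigma$, then $\alpha=O(1/k)$ suffices, where $k=n/\sigma$. If a fraction $\gamma$ of the voters lie in shorter runs, then $\alpha=\gamma+O(1/k)$ suffices.

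This paper asks how far that approach can go. *How large must $\alpha$ be without the clustering assumption, and how much clustering is needed?*

### 1.1 Our Results

Let $\alpha^*(\varepsilon,\beta)$ be the smallest fraction that suffices for all inputs, in the limit of many large districts. Let $\hat\beta=\max\{\beta,(1+\varepsilon)/2\}$.

**Arbitrary inputs.** In Section 3 we show that, for $\varepsilon<1/5$ and $1/2\le\beta<1-\varepsilon$, the largest number of balanced districts that can be guaranteed is asymptotically $k/(2-\hat\beta)$. A plan that ignores the colors attains it. Consequently,
$$\frac{1-\varepsilon-\hat\beta}{2-\hat\beta}\;\le\;\alpha^*(\varepsilon,\beta)\;\le\;\frac{1+\varepsilon-\hat\beta}{2-\hat\beta}. \tag{1}$$
In particular, $\alpha^*(0,1/2)=1/3$. The hard input for this case is robust. If an adversary recolors up to 5% of every $\sigma$ consecutive voters, more than a quarter of all voters must still be left out.

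**Clustered inputs.** In Section 4 we show that the critical run length is $(1-\varepsilon)\sigma$ whenever $\beta<1-\varepsilon$. For $\varepsilon=0$, we also improve the term $\gamma$ to $(1-\beta)\gamma$ and show that this is optimal for $\gamma\le1/4$.

**Matching the lower bound.** In Section 5 we show that the left side of (1) is the true value if $\beta\ge\frac12+50\varepsilon$ or $\beta>\frac56(1+\varepsilon)$. Thus, for every $\beta\in(1/2,1)$, our construction is optimal for all sufficiently small $\varepsilon$. For the other parameters the gap in (1) remains open.

### 1.2 Related Work

**Local fairness.** The closest work is [1], which supplies the model and the relaxation. Its negative result concerns partitions that leave nobody out, and we know of no earlier constant lower bound on $\alpha$. We reuse three of its ideas: partitioning uniformly into smallest districts, using alternating runs that each need a district of their own color, and confining a deviating group to a few consecutive districts. Ko et al. [2] extend local fairness to graphs, prove that auditing and generating fair plans are NP-complete, and study election data.

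**Partial districting.** Dharangutte et al. [3] also maximize the population covered by disjoint districts. Their constraint is that each district contains enough of both groups, and their results concern approximability.

**Approximate cores.** Local fairness is modeled on the core [4]. Relaxations of the core for clustering are studied in [5, 6]. There, utility depends on the distance to a center rather than on a district's majority.

## 2 Preliminaries

An input $X$ is a sequence of red and blue points numbered $1,\dots,n$. The interval $(x,y]=\{x+1,\dots,y\}$ *starts* at $x$ and *ends* at $y$. We write $R(I)$ and $B(I)$ for the numbers of red and blue points in $I$. A *run* is a maximal monochromatic interval.

The *color* of an interval is its majority color, with ties going to blue. We use only that at least half of an interval's points have its color, so all arguments are symmetric in the colors.

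For $\varepsilon\in[0,1/2]$, $\beta\in[1/2,1]$ and an integer $\sigma\ge3$, put
$$a=\lceil(1-\varepsilon)\sigma\rceil,\qquad b=\lfloor(1+\varepsilon)\sigma\rfloor,\qquad t=\lfloor\beta\sigma\rfloor .$$
An interval is *allowable* if its size lies in $[a,b]$. Note that $t\ge\lfloor a/2\rfloor$.

**Definition 1.** A *plan* is a family of disjoint allowable intervals, called *districts*. A point is *omitted* if it lies in no district, and *unhappy* if it lies in a district of the other color. A *deviating group* is an allowable interval $D$ containing more than $\max\{t,|D|/2\}$ unhappy points of one color. A plan is *fair* if it has no deviating group.

In [1], a partition is $\alpha$-balanced if its allowable parts cover at least $(1-\alpha)n$ points. Splitting its other parts into singletons makes their points happy and affects nobody else. So a locally fair $\alpha$-balanced partition exists exactly when some fair plan omits at most $\alpha n$ points.

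Let $\mathrm{out}(X)$ be the fewest points omitted by a fair plan, and define
$$\alpha^*(\varepsilon,\beta)=\limsup_{\sigma\to\infty}\ \limsup_{n\to\infty}\ \max_{|X|=n}\frac{\mathrm{out}(X)}{n}.$$

**Conflicts.** The rest of this section is needed only for Theorem 8 and Section 5. Put
$$m=b-t,\qquad c=a-t,\qquad \Delta=b-a=m-c,\qquad P=a+m=b+c,$$
and assume
$$c\ge1,\qquad m\le\lceil a/2\rceil. \tag{2}$$
Write $S_x=(x,x+a]$ and $L_x=(x,x+b]$ for the *short* and *long* intervals starting at $x$. When constructing plans, we append infinitely many blue points to $X$ and finally discard the districts not contained in $(0,n]$. Discarding districts preserves fairness.

Disjoint allowable intervals $I$ and $J$, with $I$ on the left, *conflict* if they have the same color and some interval $W$ of size $b$ contains more than $t$ points of $I\cup J$ of the other color. We call $W$ a *witness*.

**Lemma 2.** *Assume (2). A plan in which no two consecutive districts conflict is fair. Moreover, let $W$ be a witness for blue intervals $I,J$ separated by a gap of $g$ points. Then:*

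1. *$W$ consists of a nonempty proper suffix of $I$, the gap, and a nonempty proper prefix of $J$. It contains no blue allowable interval.*
2. *$B(W)<m$ and $B(W\cap I)+B(W\cap J)<m-g$. In particular, $g<m$.*
3. *$R(W\cap I)>t-|J|/2$ and $R(W\cap J)>t-|I|/2$.*
4. *$I$ conflicts with every blue allowable interval that starts where $J$ does.*

*Proof.* Fewer than $m$ points of $W$ are not red points of $I\cup J$. A blue allowable interval has at least $\lceil a/2\rceil\ge m$ blue points and at most $\lfloor b/2\rfloor\le t$ red points. Hence $W$ contains no such interval, and it meets both $I$ and $J$. Parts 1–3 follow. If $J'$ is blue, allowable, and starts where $J$ does, then $J'\not\subseteq W$. So $W\cap J'=W\cap J$, which gives part 4.

Now extend a red deviating group of a plan to an interval of size $b$. Fewer than $m$ of its points are not unhappy red points, whereas every district has at least $m$ such points. So it contains no district, and meets at most two, which are consecutive. One district has at most $t$ unhappy points. Therefore it meets two blue districts, and they conflict. ∎

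The *greedy sequence* is defined by $f_0=0$, with $f_{j+1}$ the least $y\ge f_j+a$ for which $S_{f_j}$ and $S_y$ do not conflict. By Lemma 2(2), $f_{j+1}\le f_j+P$.

## 3 Existence of Locally Fair Plans

We first show what can be achieved without looking at the colors.

**Theorem 3.** *Every input has a fair plan with $\lfloor n/Q'\rfloor$ districts of size $a$, where $Q'=(2-\hat\beta)\sigma+O(1)$.*

*Proof.* Separate districts of size $a$ by gaps of size $g=\min\{b-t,\lceil b/2\rceil\}$, and let $Q'=a+g$. A district has at most $t$ unhappy points, so a deviating group $D$ must meet two districts and contain a gap. It then has at most $|D|-g\le\max\{t,|D|/2\}$ unhappy points, a contradiction. ∎

Our main result is that no method guarantees asymptotically more districts.

**Theorem 4.** *Let $0\le\varepsilon<1/5$ and $1/2\le\beta<1-\varepsilon$. For all sufficiently large $\sigma$ and all $n$, there is an input on which every fair plan has at most $\lceil n/Q\rceil$ districts, where $Q=(2-\hat\beta)\sigma+O(1)$.*

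The construction in [1] forces a fair partition to have too many districts. Ours works in the opposite direction: it consists of cells, longer than any district, each of which can support only one district. We prove a version that tolerates recoloring.

**Lemma 5.** *Let $h,w\ge1$ and $\nu\ge0$ be integers with*
$$2(h+\nu)<a,\qquad b\le a+h,\qquad \max\{t,b/2\}+\nu<b-w\le 2h. \tag{3}$$
*Let $X_0$ consist of the first $n$ points of the periodic sequence*
$$(\mathsf B^h\,\mathsf R^w\,\mathsf B^h)\,(\mathsf R^h\,\mathsf B^w\,\mathsf R^h)\,(\mathsf B^h\,\mathsf R^w\,\mathsf B^h)\,(\mathsf R^h\,\mathsf B^w\,\mathsf R^h)\cdots$$
*Suppose $X$ differs from $X_0$ in at most $\nu$ points of each allowable interval. Then every fair plan for $X$ has at most $\lceil n/Q\rceil$ districts, where $Q=2h+w$.*

*Proof.* Call each parenthesized block a *cell*, and its $w$ middle points its *core*. Cores alternate in color in $X_0$. The *midpoint* of a district $(x,z]$ is $(x+z)/2$. Assign districts to cells as follows.

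- If the midpoint is within distance $\nu$ of the boundary between two cells, assign the district to the one whose core has the district's color.
- Otherwise, assign it to the cell containing its midpoint.

By (3), $\nu<h$, so this rule is unambiguous. Midpoints lie in $[a/2,n-a/2]$ and $\nu<a/2$, so only the first $\lceil n/Q\rceil$ cells are used. We show that no cell receives two districts.

Suppose that $I=(x,z]$ and $J=(y,v]$, with $z\le y$, are assigned to one cell. Shift coordinates so that the cell is $(0,Q]$, and assume that its core $(h,h+w]$ is red. Both midpoints lie in $[-\nu,Q+\nu]$, so
$$h<a/2-\nu\le z\le y\le Q+\nu-a/2<h+w. \tag{4}$$
Thus $I$ ends and $J$ starts inside the core.

We claim that $I$ is red. If its midpoint is at most $\nu$, this holds by the assignment rule. Otherwise $x+z>2\nu$, so $x>-h-w$, and there are two cases.

- If $x\ge-h$, the points of $I$ that are blue in $X_0$ lie in $(0,h]$. In $X$, then, $B(I)\le h+\nu<a/2$.
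- If $x<-h$, they form $(x,-h]\cup(0,h]$. In $X$, then, $B(I)\le -x+\nu<(z-x)/2$.

This proves the claim. The periodic pattern is symmetric about the center of the cell, so $J$ is red as well.

By (4), $I$ has $p=h-x>a-w$ points to the left of the core, and $J$ has $q=v-h-w>a-w$ points to its right. Here $a-w>0$, because $w<b/2<a$. Also $p+q\ge2a-w$. The number of points of the cell outside the core that lie in $I\cup J$ is therefore
$$\min\{h,p\}+\min\{h,q\}\ \ge\ \min\{2h,\ h+a-w,\ 2a-w\}\ \ge\ b-w .$$
So the core extends to an interval $D$ of size $b$ by adding $b-w$ such points. At least $b-w-\nu>\max\{t,b/2\}$ of them are blue in $X$, and they lie in red districts. Hence $D$ is a deviating group, a contradiction. ∎

*Proof of Theorem 4.* Take $\nu=0$, $h=\lceil a/2\rceil-1$ and $w=b-1-\max\{t,\lfloor b/2\rfloor\}$. For large $\sigma$, we have $b\le a+h$ because $\varepsilon<1/5$, and $b-w\le2h$ because $\hat\beta<1-\varepsilon$. The latter also gives $w\ge1$. So Lemma 5 applies, with $Q=2h+w=(2-\hat\beta)\sigma+O(1)$. ∎

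Districts have at most $b$ points, so this input has $\mathrm{out}(X)\ge n-b\lceil n/Q\rceil$. Together with Theorem 3, this gives the following.

**Corollary 6.** *For $\varepsilon<1/5$ and $1/2\le\beta<1-\varepsilon$, the bounds (1) hold. In particular, $\alpha^*(0,\beta)=(1-\beta)/(2-\beta)$.*

**Remark (robustness).** Let $(\varepsilon,\beta)=(0,1/2)$ and $0\le\rho<1/6$. For large $\sigma$, the values $\nu=\lfloor\rho\sigma\rfloor$ and $h=w=\lceil\sigma/2\rceil-\nu-1$ satisfy (3). The input $X_0$ then consists of alternating runs of length $h$. After any recoloring of at most $\rho\sigma$ out of every $\sigma$ consecutive points, a fair plan must still omit a fraction $\frac{1-6\rho}{3-6\rho}-o(1)$. For $\rho=0.05$ this exceeds $1/4$.

## 4 Clustered Instances

We next determine how far the run length $2\sigma$ in [1, Theorem 6] can be reduced.

**Theorem 7.** *Let $\varepsilon\in[0,1/2]$ and $\beta\in[1/2,1]$.*

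*(i) If every run other than the first and last has more than $a$ points, then $\mathrm{out}(X)<a$.*

*(ii) Let $\beta<\lambda<1-\varepsilon$, and let $X$ consist of runs of length $\ell=\lceil\lambda\sigma\rceil$, with $n\ge a$. Then, as $\sigma\to\infty$,*
$$\frac{\mathrm{out}(X)}n\ \ge\ (\lambda-\beta)\Big(\frac1\lambda-\frac1{1-\varepsilon}\Big)-o(1).$$

*Proof.* (i) Use consecutive districts of size $a$, starting at $0$. Call a maximal interval of unhappy red points a *block*.

Suppose a block crosses the boundary between two districts. Both are blue, so the run containing the block lies within them and is neither first nor last. That run has at most $a/2+a/2$ points, which is impossible. Hence every block lies in one district and has at most $a/2$ points.

Two blocks in different runs are separated by a whole blue run, and two blocks in one run are separated by a whole red district. Either way, at least $a$ points lie between them.

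An allowable interval meeting one block has at most $a/2$ unhappy red points. One meeting $j\ge2$ blocks has at most $ja/2\le(j-1)a$ unhappy red points, and at least $(j-1)a$ other points. In neither case do the unhappy red points form a majority.

(ii) For large $\sigma$ we have $t<\ell<a$. Every run lies in an interval of size $a$, so in a fair plan it has at most $t$ unhappy points. In particular, no district contains a whole run of the other color. Hence the points of a district that have its color lie in a single run.

There are at most $n/a$ districts. So at least $n/\ell-n/a$ runs meet no district of their own color, and each of these has at least $\ell-t$ omitted points. ∎

For exactly balanced districts, we can also find the best coefficient of $\gamma$ in [1, Theorem 8].

**Theorem 8.** *Let $\varepsilon=0$ and $\beta\in[1/2,1)$, so that $m=\lceil(1-\beta)\sigma\rceil$.*

*(i) If at most $\gamma n$ points lie in runs of length at most $\sigma$, then $\mathrm{out}(X)\le\frac m\sigma\gamma n+O(\sigma)$.*

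*(ii) For $\gamma\le1/4$ and sufficiently large $\sigma$ and $n/\sigma$, some input has at most $\gamma n$ points in runs shorter than $2\sigma$, and has $\mathrm{out}(X)\ge\frac{m-1}\sigma\gamma n-O(\sigma)$.*

*Proof.* (i) Condition (2) holds. Use the greedy districts $S_{f_j}$, and call a run *small* if it has at most $\sigma$ points.

Consider consecutive districts $I=S_{f_j}$ and $I'=S_{f_{j+1}}$ with a gap of $g\ge1$ points, and say $I$ is blue. By the greedy rule, $I$ conflicts with both $S_{f_j+\sigma}$ and $S_{f_{j+1}-1}$. Let $W$ be a witness for the latter conflict, and let $H$ be the smallest interval containing its red points. Each of the two conflicting intervals contributes a red point, so $H$ contains the gap.

Every run meeting $H$ is small. Indeed, a blue run meeting $H$ lies inside $H$. By Lemma 2(2), each of the blue intervals $I$ and $S_{f_j+\sigma}$ has a blue point outside $W$. So a red run meeting $H$ lies in their union, which has at most $\sigma$ red points.

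Place one charge on each point of the gap, and on $t$ red points of $H\cap(I\cup I')$. At most $\sigma/2$ of these charges fall in either district. Do this for every nonempty gap.

A district is charged from at most two gaps. If the two corresponding intervals $H$ are disjoint, none of its points is charged twice. Otherwise they cover the district, so it has $\sigma$ points in small runs and at most $\sigma$ charges. Summing over nonempty gaps gives $\sum(g+t)\le\gamma n$. Since $g\le m$ and $m+t=\sigma$, we have $g\le\frac m\sigma(g+t)$. Only $O(\sigma)$ further points are omitted at the end.

(ii) Put $w=m-1$, $Q=3\sigma+w$ and $r=\lfloor\gamma n/\sigma\rfloor$. Write $t+1=p+p'$ with $p,p'<\sigma/2$. Place $r$ copies of the $\sigma$-point gadget $\mathsf R^p\mathsf B^w\mathsf R^{p'}$, so that the middle run of the $i$th copy is $(iQ-w,iQ]$. Color all other points blue. All runs outside the gadgets have length at least $2\sigma$.

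Suppose four districts start in $((i-1)Q,iQ]$, where $1\le i\le r$. Then the third ends, and the fourth starts, in $(iQ-w,iQ]$. Each of these two contains one red run of the $i$th gadget and no other red point. So both are blue, and the gadget is a deviating group.

Hence in a fair plan $(0,rQ]$ meets at most $3r+1$ districts, and at least $rw-\sigma$ points are omitted. ∎

## 5 Partitioning Algorithms

For $\beta\ge(1+\varepsilon)/2$, Theorem 3 covers about $a$ of every $P$ points, while Theorem 4 leaves room for about $b$. We give two constructions that close this difference.

**Large deviation thresholds.** The first construction uses two moves: a short district followed by no gap, or a long district followed by a gap of $c$ points. Each move omits at most a fraction $c/P$ of the points it passes. The task is to show that moves can be chained indefinitely without a conflict.

**Lemma 9.** *If $c\ge1$ and $6m\le b$, then every input has $\mathrm{out}(X)\le cn/P+O(\sigma)$.*

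*Proof.* The hypotheses give (2), along with
$$\Delta<m,\qquad a>5m,\qquad a-b/2>2m,\qquad t-a/2\ \ge\ t-b/2=b/2-m\ \ge\ 2m .$$

A *walk* is a finite sequence of short and long intervals such that:

- the first starts at $0$ or $m$;
- the successor of $S_x$ starts at $x+a$, and the successor of $L_x$ starts at $x+P$;
- no two consecutive intervals conflict.

An interval is *reachable* if it ends a walk. It suffices to find arbitrarily long walks.

Call a position $x$ *firm* if $S_x$ is reachable and has more than $b/2$ points of one color, at least $m$ of which are among its last $\lfloor b/2\rfloor$ points. Call $x$ *good* if $S_x$ and $L_x$ are reachable and one of the following holds:

- **(G1)** $S_{x-m}$ is reachable.
- **(G2)** $S_{x-P}$ and $S_{x-m}$ conflict, and at least $\Delta/2$ points of $(x-m,x]$ have the color opposite to theirs.

Position $m$ is good. We show that every firm or good position is followed by a larger one, using the following criterion.

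*Claim. Let $S_{z-a}$ be reachable, let $W\ni z$ be an interval with $B(W)<m$, and let $C\subseteq(z,z+2m]$ have $c$ points. If $W\setminus C$ has more than $b/2$ red points to the right of $z$, then $z$ is firm.*

If $S_z\subseteq W$, then $B(S_z)<m$, and both counting conditions hold for the color red. Otherwise $W$ ends inside $S_z$, so $S_z\setminus C$ has at least $\lfloor b/2\rfloor+1$ red points. The first $a-\lfloor b/2\rfloor$ points of $S_z$ include $C$, so they contain at most $t-\lfloor b/2\rfloor$ of these red points. This leaves at least $2\lfloor b/2\rfloor+1-t\ge m$ among the last $\lfloor b/2\rfloor$ points.

In either case, the prefix $W\cap S_z$ has more than $m$ red and fewer than $m$ blue points. A witness for $S_{z-a}$ and $S_z$ would meet $S_z$ in a prefix with fewer than $m$ red and more than $m$ blue points. Neither prefix could contain the other, which is absurd. So $S_z$ is reachable, proving the claim.

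Now let $x$ be firm or good, and put $z=x+a-m$. Say that $L_x$ is *blocked* if it conflicts with $S_{x+P}$ or $L_{x+P}$, and let $G=(x+b,x+P]$ be the gap following it. Lemma 2 gives two facts, which also hold with the colors exchanged.

- **(F1)** If $L_x$ is blue and blocked, then the witness contains $[z,x+b]$, and $B(z,x+b]<\Delta$.
- **(F2)** If $S_x$ and $S_{x+a}$ are blue and conflict, then the witness contains $[z,x+P]$, and $B(z,x+P]<m$.

*Case 1: $x$ is firm.* Say $S_x$ is blue. Then $L_x$ is blue too, so it is reachable by Lemma 2(4). A suffix of $S_x$ with fewer than $m$ blue points lies within the last $\lfloor b/2\rfloor$ points, and so has at most $b/2-m=t-b/2$ red points. By Lemma 2(3), $S_{x+a}$ is reachable.

If $L_x$ is not blocked, then $x+P$ is good by (G1). If it is blocked, the witness has at most $t-b/2$ red points in $S_x$. It therefore has more than $b/2$ red points to the right of $x+a$ and outside $G$. By the claim, $x+a$ is firm.

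*Case 2: $x$ is good by (G1).* Here $S_{z-a}$ is reachable. Suppose $L_x$ is blocked, and say it is blue. By (F1), $R(z,x+b]>m$, so $R(x,z]<b/2-m=t-b/2$. The claim, applied to the witness with $C=G$, shows that $z$ is firm.

Suppose $L_x$ is not blocked. Then $x+P$ is good, unless $S_x$ and $S_{x+a}$ conflict and the count in (G2) fails. In that event, say both are blue, so that $R(x+a,x+P]<\Delta/2$. Then $B(x+a,x+P]>m-\Delta/2\ge c$, and (F2) gives $B(z,x+a]<\Delta/2$. Hence
$$R(x,z]<a/2-(m-\Delta/2)=t-b/2 .$$
Apply the claim to the witness, with $C$ consisting of $c$ blue points of $(x+a,x+P]$. Again $z$ is firm.

*Case 3: $x$ is good by (G2).* Say $S_{x-P}$ and $S_{x-m}$ are blue, with witness $W_0$. Let $I=(x,y]$ be $S_x$ or $L_x$. The prefix $W_0\cap I$ has more than $t-a/2-m$ red points and fewer than $m$ blue points.

If $I$ is blue, it conflicts with no interval to its right. Indeed, let $W$ be a witness for such a conflict. Since $B(I)>2m$, the prefix $W_0\cap I$ and the suffix $W\cap I$ do not cover $I$, so they are disjoint. This gives the contradiction
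$$R(I)>(t-a/2-m)+(t-b/2)\ge b-3m\ge b/2 .$$

If $I$ is red, comparing it with the blue interval $S_{x-m}=(x-m,z]$ gives
$$R(z,y]=R(I)-R(S_{x-m})+R(x-m,x]\ \ge\ \tfrac12\big(|I|-a+\Delta\big). \tag{5}$$

For $I=L_x$, the right side of (5) is $\Delta$, so by (F1) a red $L_x$ is not blocked. Thus $L_x$ is not blocked, whatever its color.

If $S_x$ and $S_{x+a}$ do not conflict, then $x+P$ is good by (G1). If they conflict, they are red, and (5) gives $R(z,x+a]\ge\Delta/2$. By (F2), $R(x+a,x+P]<m-\Delta/2$, that is, $B(x+a,x+P]>\Delta/2$. So $x+P$ is good by (G2). ∎

**Small population tolerances.** The second construction runs alongside the greedy sequence. While the greedy gaps stay large, suitably shifted long districts have no conflicts. Once this pattern breaks, we save enough points to pay for a few short districts.

**Lemma 10.** *Assume (2), let $\tau=t-a/2>0$, and suppose that*
$$\Big(\frac a{2\tau}+2\Big)\frac{\Delta P}{b}\ \le\ \frac{c-\Delta}2. \tag{6}$$
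*Then every input has $\mathrm{out}(X)\le cn/P+O(\sigma)$.*

*Proof.* Let $\xi=\lfloor m/2\rfloor$ and $\eta=c-\xi\ge(c-\Delta)/2$. We build the plan in rounds. Each round ends with a gap of $m$ points, so districts from different rounds do not conflict.

Shift coordinates so that the current round starts at $0$. Let $(f_j)$ be the greedy sequence from there, so $f_j\le jP$. Put $x_j=jP+\xi$, so $x_j+b=(j+1)P-\eta$. Call step $j$ *tight* if $f_{j+1}>x_j+b$ and $L_{x_j}$ has the color of $S_{f_j}$.

*Claim 1. If step $j$ is tight, then $L_{x_j}$ and $L_{x_{j+1}}$ do not conflict.*

Write $f=f_j$ and $x=x_j$, and say $S_f$ is blue. Every $S_y$ with $f+a\le y\le x+b$ conflicts with $S_f$, and so is blue. Let $W_0$ be a witness for $S_f$ and $S_{x+b}$. Their gap $Y=(f+a,x+b]$ has at least $\xi+\Delta$ points.

By Lemma 2(1), $W_0$ contains neither of the blue intervals $L_x$ and $S_{f+a}$. Hence $L_x\supseteq(W_0\cap S_f)\cup Y$ and $S_{f+a}\supseteq Y\cup(W_0\cap S_{x+b})$. It follows that
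$$t+2R(Y)<R(L_x)+R(S_{f+a})\le b .$$
So $R(Y)\le\xi$, and $B(Y)\ge\Delta$.

A witness $(u,u+b]$ for $L_x$ and $L_{x+P}$ has fewer than $m-c=\Delta$ blue points in $L_x$, so it cannot contain $Y$. Thus $f+a<u<x+b$. But then it contains the blue interval $S_u$, contradicting Lemma 2(1).

*Claim 2. If $M$ consecutive steps are tight and their intervals $S_{f_j}$ have the same color, then $M<a/(2\tau)$.*

Say the color is blue. For each of these steps, let $W_j$ be a witness for $S_{f_j}$ and $S_{f_{j+1}-1}$, and let $s_j=R(W_j\cap S_{f_j})$. Then $\tau<s_j\le a/2$. The two intervals are at least $\xi$ apart, so $W_j$ has at most $m-\xi-1<m/2$ blue points in them.

Suppose $j$ and $j+1$ are both among the steps. The interval $S_{f_{j+1}}$ has at least $m$ blue points, so its prefix in $W_j$ and its suffix in $W_{j+1}$ are disjoint. The prefix has at least $t-s_j$ red points. Hence $t-s_j+s_{j+1}\le a/2$, that is, $s_{j+1}\le s_j-\tau$. Therefore $\tau<a/2-(M-1)\tau$, proving the claim.

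*Construction of a round.* Let $N$ be the first step that is not tight. It exists because the extended input is eventually all blue. Let $i$ be the largest index in $[1,N-1]$ for which $S_{f_{i-1}}$ and $S_{f_i}$ differ in color, with $i=0$ if there is none. The round begins with the possibly empty sequence
$$L_{x_0},\dots,L_{x_{i-1}},\ S_{f_i},\dots,S_{f_{N-1}} .$$
Consecutive long districts here do not conflict, by Claim 1, and neither do consecutive greedy districts. If $i\ge1$, then $L_{x_{i-1}}$ and $S_{f_i}$ are disjoint and differ in color, since step $i-1$ is tight. We finish in one of two ways.

- If $f_{N+1}\le x_N+b$, append $S_{f_N}$ and $S_{f_{N+1}}$.
- Otherwise, append $L_{x_N}$ and $S_{x_N+b}$. The first lies at least $m$ beyond its predecessor, if it has one. The second conflicts with $S_{f_N}$ and so has its color, whereas $L_{x_N}$ does not, since step $N$ is not tight.

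Neither ending creates a conflict. Including its final gap, the round has length
$$\Lambda\le x_N+b+P=(N+2)P-\eta .$$
It has $N+2$ districts. By Claim 2, the number $q$ of them that are not long satisfies $q\le N-i+2<a/(2\tau)+2$. By (6), $q\Delta\le\eta b/P$. So the round covers
$$(N+2)b-q\Delta\ \ge\ \Lambda b/P$$
points.

It remains to consider the round cut off by the end of the input. The $j$th district of a round ends within its first $jP$ points. So if the round is cut off after $y$ points, it still covers at least $b\lfloor y/P\rfloor-q\Delta=yb/P-O(\sigma)$ points. ∎

We can now match Theorem 4.

**Theorem 11.** *Let $\varepsilon\ge0$ and $\beta<1-\varepsilon$. If $\beta\ge\frac12+50\varepsilon$ or $\beta>\frac56(1+\varepsilon)$, then*
$$\alpha^*(\varepsilon,\beta)=\frac{1-\varepsilon-\beta}{2-\beta}.$$

*Proof.* Either hypothesis gives $\varepsilon<1/5$ and $\hat\beta=\beta$. So Corollary 6 supplies the lower bound, and it settles the case $\varepsilon=0$. Let $\varepsilon>0$. We have $c\ge1$, and $c/P$ tends to the stated value as $\sigma\to\infty$.

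If $\beta>\frac56(1+\varepsilon)$, Lemma 9 applies for large $\sigma$.

Otherwise, put $\mu=\beta-\frac12$. Then $50\varepsilon\le\mu\le\frac13+\frac56\varepsilon$, so $\mu<0.34$. For large $\sigma$, (2) holds and $\tau>0$. The limits of $a/\tau$ and $P/b$ are at most $1/\mu$ and $\frac32-\mu$. Hence (6) holds for large $\sigma$ provided that
$$\varepsilon\Big(\frac1\mu+4\Big)(3-2\mu)+3\varepsilon<\frac12-\mu .$$
The left side is at most $(3+13\mu)/50<0.15$, and the right side exceeds $0.16$. So Lemma 10 applies. ∎

## 6 Conclusion

For $\beta<1-\varepsilon$, omitting a vanishing fraction of the voters restores local fairness when runs are longer than the smallest legal district, but not under any run-length bound smaller by a constant factor. With exact balance and simple majority, the worst-case cost is one third of the voters, and knowing their colors does not reduce it.

Two questions remain. The first is whether the lower bound in (1) is exact throughout its range. The most natural open case is $\beta=1/2$ with $0<\varepsilon<1/5$, where that bound is $(1-3\varepsilon)/(3-\varepsilon)$. The second is to determine $\alpha^*$ for $\varepsilon\ge1/5$, where Theorem 7(ii) shows that it is positive whenever $\beta<1-\varepsilon$.
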